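# FICTITIOUS PLAY IN UNDISCOUNTED TWO-PERSON STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

A two-person stochastic game [1] is played on a finite or countable set $S$ of states. At each stage the players, who know the past states and choices, simultaneously pick one of $m$ rows and one of $n$ columns. If the state is $s$ and they pick $i$ and $j$, the first player receives $a_{ij}(s)$, the second pays $b_{ij}(s)$, and the next state is $s'$ with probability $P(s'\mid s,i,j)$. We take all payoffs in $[-1,1]$. In the *$N$-stage game* each player is concerned with his expected average over the first $N$ stages.

The game is *zero-sum* if $a=b$. The $N$-stage game then has a value $v_N(s)$, and both players have optimal strategies. When $S$ is finite, Bewley and Kohlberg [2] proved that there are a function $v$ and a number $\delta>0$ with

$$\max_s|v_N(s)-v(s)|=O(N^{-\delta}). \tag{1}$$

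Mertens and Neyman [3] proved that each player can then secure $v$, up to any $\varepsilon>0$, with one strategy in all sufficiently long games.

For games that are not zero-sum we use a notion due to Moulin and Vial [4]. A *pure Markov strategy* prescribes a choice for every stage and state. Let a pair of such strategies be drawn at random. Their joint distribution is a *coarse correlated $\varepsilon$-equilibrium* if, from every initial state, neither player gains more than $\varepsilon$ by ignoring the draw and using any strategy of his own.

Robinson [5] proved that Brown's method of fictitious play [6] solves every zero-sum matrix game. In her formulation each player keeps a vector of accumulated payoffs and chooses its best component. We add one term to this recursion, the player's own current estimate of the next state, and show that the resulting method applies to every game described above. It yields an approximate coarse correlated equilibrium of the $N$-stage game, where $N$ grows with the number of rounds and the error bound does not depend on the number of states. In a zero-sum game it yields approximate values and approximately optimal strategies. If in addition $S$ is finite, it yields $v$, together with strategies that are nearly optimal in all long games. The method is a computation: it uses $P$, and it treats every state in every round.

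Earlier extensions of fictitious play concern mainly discounted games. Vrieze and Tijs [7] solved the discounted zero-sum case with different rules for the two players. In [8], [9], [10] and [11], convergence in zero-sum games is obtained by revising continuation payoffs more slowly than strategies. Several of those procedures, unlike ours, can be run along a single play. Leslie, Perkins and Xu [8] also reach the limit value $v$, in continuous time, by letting the discount factor tend to 1 more slowly still. Here time is discrete, there is one sequence of weights and no discount factor, and nothing is assumed about $P$.

The added term is that of Q-learning [12]. The idea of reading a strategy backwards from the record of a computation is the "certified policy" of Bai, Jin and Yu [13], which is used in [14] to find coarse correlated equilibria for a horizon fixed in advance. Those methods need a randomized no-regret rule at each state. Fictitious play has no regret in continuous time (see [15]), but in discrete time its regret can grow linearly. We get around this with Lemma 2, a form of Robinson's induction in which no payoffs appear.

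For a bounded function $f$ on $S$, write $\|f\|=\sup_s|f(s)|$, and let $A^s[f]$ and $B^s[f]$ be the matrices with entries

$$a_{ij}(s)+\sum_{s'}P(s'\mid s,i,j)f(s'),\qquad b_{ij}(s)+\sum_{s'}P(s'\mid s,i,j)f(s').$$

The subscripts $i\cdot$ and $\cdot j$ denote a row and a column. Put $d=m+n$. The letter $C$ stands for constants that depend only on $d$. Fix $\rho$ with

$$\frac{3d}{3d+2}\le\rho\le1,$$

and put $\alpha_t=(t+1)^{-\rho}$ and $\theta_t=\alpha_0+\dots+\alpha_{t-1}$. Let $W_0=0$, $W_1=1$ and $W_{t+1}=W_t/(1-\alpha_t)$ for $t\ge1$. The *weight* of round $t$ is $w_t=W_{t+1}-W_t=\alpha_tW_{t+1}$. For $\rho=1$ all weights are 1 and $W_t=t$.

**DEFINITION 1.** A *vector system* for the game consists of $m$-dimensional vectors $V^s(t)$ and $n$-dimensional vectors $U^s(t)$, for $s\in S$ and $t\ge0$, which vanish at $t=0$ and satisfy

$$V^s(t+1)=V^s(t)+w_t\,A^s[p_t]_{\cdot j},\qquad U^s(t+1)=U^s(t)+w_t\,B^s[q_t]_{i\cdot}.$$

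Here $p_0=q_0=0$, and for $t\ge1$

$$p_t(s)=\frac{\max V^s(t)}{W_t},\qquad q_t(s)=\frac{\min U^s(t)}{W_t}.$$

The row $i=i_t(s)$ is the index of a largest component of $V^s(t)$. The column $j=j_t(s)$ is the index of a smallest component of $U^s(t)$ (first kind) or of $U^s(t+1)$ (second kind). Ties may be broken in any way.

With one state, the new term adds the same number to every component. If also $\rho=1$, the choices are therefore exactly those of ordinary fictitious play.

The frequencies of the choices cannot serve as a solution, since an undiscounted game may have no good stationary strategy [16]. We use the order of the choices as well. For an interval of rounds $I=[r,r')$, let $w(I)=W_{r'}-W_r$. Let $x_I^s$ and $y_I^s$ be the distributions of $i_\tau(s)$ and $j_\tau(s)$ when $\tau\in I$ is drawn with probability $w_\tau/w(I)$.

**DEFINITION 2.** Given $t\ge1$, divide the rounds $0,\dots,t-1$ into consecutive *windows*. The window beginning at round $r$ has $R^{d-1}$ rounds, where $R=\lfloor\alpha_r^{-1/d}\rfloor$, except that the last window is cut off after round $t-1$. Mark each window $J=[r,r')$ independently with probability $h_J=w(J)/W_{r'}$.

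The *replay* $X_t$ is the following strategy of the first player. At the $k$-th stage, in state $s$, he plays a row drawn from $x_J^s$, where $J$ is the $k$-th marked window counted backwards from the most recent. When the marked windows are used up, he plays row 1. The replay $Y_t$ of the second player is defined in the same way from the $y_J^s$.

We make the draws in advance, independently for each $J$ and $s$, so that a replay is a mixture of pure Markov strategies. It depends only on the player's own choices. In the following theorems the vector system may be of either kind, $t\ge1$, and $N=\lfloor\theta_t\rfloor$.

**THEOREM 1.** *In every two-person stochastic game there is a joint distribution, with marginals $X_t$ and $Y_t$, which is a coarse correlated $C/\sqrt N$-equilibrium of the $N$-stage game. From each initial state $s$, the first player's expected average receipt under it is within $C/\sqrt N$ of $p_t(s)/\theta_t$, and the second player's expected average payment is within $C/\sqrt N$ of $q_t(s)/\theta_t$.*

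**THEOREM 2.** *If the game is zero-sum, then $X_t$ and $Y_t$ are $C/\sqrt N$-optimal in the $N$-stage game from every state, and*

$$\Big\|\frac{p_t}{\theta_t}-v_N\Big\|\le\frac C{\sqrt N},\qquad \Big\|\frac{q_t}{\theta_t}-v_N\Big\|\le\frac C{\sqrt N}.$$

*If moreover $S$ is finite, both $p_t/\theta_t$ and $q_t/\theta_t$ tend to $v$. With unit weights this says that*

$$\lim_{t\to\infty}\frac{\min U^s(t)}{t\log t}=\lim_{t\to\infty}\frac{\max V^s(t)}{t\log t}=v(s).$$

**THEOREM 3.** *Let the game be zero-sum, let $S$ be finite, and let $0<\varepsilon\le\frac12$. Let the first player combine his replays by means of a counter, as in Definition 4 below, with an initial value that is large enough in terms of the game and $\varepsilon$. Then there is $T_0$ such that, from every state $s$ and against every opposing strategy, his expected average over the first $T$ stages is at least $v(s)-5\varepsilon$ for all $T\ge T_0$. The expected lower limit of his averages is at least $v(s)-4\varepsilon$. The corresponding statements hold for the second player.*

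For the smallest admissible $\rho$, the number $N$ is of order $t^{2/(3d+2)}$, and the errors in Theorems 1 and 2 are $O(t^{-1/(3d+2)})$. For comparison, Robinson's argument gives $O(t^{-1/(d-2)})$ for matrix games with unit weights [17], and there the exponent must tend to zero as the matrix grows [18], [19].

Four lemmas lead to Theorems 1 and 2, and a fifth to Theorem 3. We argue for the first player. The statements for the second follow by changing signs.

**LEMMA 1.** *Put $Q^s(0)=0$ and $Q^s(t)=V^s(t)/W_t$ for $t\ge1$. Every component of $Q^s(t)$ is at most $\theta_t$ in absolute value, and*

$$\|p_{t+1}-p_t\|\le2\alpha_t(1+\theta_t).$$

**PROOF.** We have

$$Q^s(t+1)=(1-\alpha_t)Q^s(t)+\alpha_tA^s[p_t]_{\cdot j}.$$

If the first assertion holds at $t$, the entries of $A^s[p_t]$ are bounded by $1+\theta_t$. The components of $Q^s(t+1)$ are then bounded by $\theta_t+\alpha_t=\theta_{t+1}$, and they differ from those of $Q^s(t)$ by at most $\alpha_t(1+2\theta_t)$. Both assertions follow by induction.

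**DEFINITION 3.** Consider a finite sequence of pairs, each consisting of a row and a column. A *block* is a nonempty run of consecutive terms. The *margin* $\ell(I)$ of a block $I$ is the least $\ell$ such that every row and every column occurring in $I$ occurs both among its first $\ell$ terms and among its last $\ell$ terms.

**LEMMA 2.** *Let $R$ be a positive integer. Every nonempty sequence of at most $R^{d-1}$ pairs, taken from $m$ rows and $n$ columns with $m+n=d$, can be divided into blocks $I$ so that*

$$\sum_I\ell(I)\le(d-1)R^{d-2}.$$

**PROOF.** If $d=2$, the sequence is constant and forms one block of margin 1.

Let $d>2$. Cut the sequence into at most $R$ pieces of length at most $R^{d-2}$. Call a piece *complete* if all $m$ rows and all $n$ columns occur in it. If there are complete pieces, join the first of them, the last of them, and everything in between into one block. Its margin is at most $R^{d-2}$.

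Each remaining piece omits a row or a column. By induction it can be divided into blocks whose margins add up to at most $(d-2)R^{d-3}$. The total is at most

$$R^{d-2}+R\,(d-2)R^{d-3}=(d-1)R^{d-2}.$$

Within a block of small margin, all the rows used are nearly maximal at both ends. It therefore makes little difference which of them is paired with which column. The next lemma pairs them independently.

**LEMMA 3.** *Let $J=[r,r')$ be a window, let $R=\lfloor\alpha_r^{-1/d}\rfloor$ and $h=h_J$, and put*

$$e_J=\frac{2d\,(2+\theta_r)}{R^2}.$$

*For each state $s$ there is a distribution $\mu=\mu_J^s$ on pairs $(i,j)$, with marginals $x_J^s$ and $y_J^s$, such that with $A=A^s[p_r]$,*

$$(1-h)\,Q_i^s(r)+h\,(Ay_J^s)_i\le Q_i^s(r')+e_J\quad\text{for every row } i, \tag{2}$$

$$\Big|\,p_{r'}(s)-(1-h)\,p_r(s)-h\sum_{i,j}\mu_{ij}A_{ij}\Big|\le e_J. \tag{3}$$

*The corresponding inequalities for the second player hold with the same $\mu$.*

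**PROOF.** We omit the superscript $s$ on vectors. For $\tau\in J$ we have $\alpha_\tau\le R^{-d}$ and $w_\tau\le\alpha_\tau W_{r'}$. Since $J$ has at most $R^{d-1}$ rounds,

$$w_\tau\le R^{-d}W_{r'},\qquad h\le\theta_{r'}-\theta_r\le 1/R. \tag{4}$$

Put $M=2+\theta_r$. By Lemma 1 and (4), for $\tau\in J$ the entries of $A^s[p_\tau]$ are bounded by $M$ and differ from those of $A$ by at most $2M/R$. Hence, for every interval $I=[\sigma,\sigma')$ in $J$ and every $i$,

$$\big|V_i(\sigma')-V_i(\sigma)-w(I)\,(Ay_I)_i\big|\le\frac{2M\,w(I)}R. \tag{5}$$

Take $I=J$ and divide by $W_{r'}$. Since $W_r/W_{r'}=1-h$ and $h\le1/R$, this gives (2).

Now apply Lemma 2 to the sequence $(i_\tau(s),j_\tau(s))$, $\tau\in J$, and define

$$\mu_{ij}=\sum_I\frac{w(I)}{w(J)}\,(x_I)_i\,(y_I)_j,$$

where the sum is over the blocks. The marginals of $\mu$ are $x_J$ and $y_J$.

Let $I=[\sigma,\sigma')$ be a block and $i$ a row occurring in it. The component $V_i$ is maximal at some time in $[\sigma,\sigma+\ell(I)]$ and at some time in $[\sigma'-\ell(I),\sigma']$. The analogous statement for columns holds in systems of either kind. By (4), one round changes any component by at most $MR^{-d}W_{r'}$. So at both times $\sigma$ and $\sigma'$,

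$$0\le\max V-V_i\le2M\ell(I)R^{-d}W_{r'}.$$

Average over $i$ with the weights $x_I$ and use (5). We obtain

$$\big|\max V(\sigma')-\max V(\sigma)-w(I)\,x_I^{\mathsf T}Ay_I\big|\le\frac{2M\,w(I)}R+2M\ell(I)R^{-d}W_{r'}. \tag{6}$$

Add these inequalities over the blocks and divide by $W_{r'}$. The left side of (3) is then seen to be at most

$$\frac{2Mh}R+\frac{2M(d-1)}{R^2}\le e_J.$$

The blocks were chosen without reference to the payoffs, so the same $\mu$ serves for both players.

This argument already says something about ordinary fictitious play.

**COROLLARY.** *In any $m\times n$ bimatrix game with payoffs in $[-1,1]$, the frequencies after $t$ rounds of ordinary fictitious play, started from zero vectors and with any tie-breaking, are the marginals of a coarse correlated $Ct^{-1/(d-1)}$-equilibrium.*

**PROOF.** Apply Lemma 2 to all $t$ rounds, with $R=\lceil t^{1/(d-1)}\rceil$, and form $\mu$ as above. The weights are 1 and the matrix is constant, so the argument for (6) gives

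$$\Big|\max V(t)-t\sum_{i,j}\mu_{ij}a_{ij}\Big|\le2(d-1)R^{d-2}.$$

But $\max V(t)/t$ is the most that the first player can obtain against the column frequencies. The same holds for the second player.

**LEMMA 4.** *Let $\eta$ be the sum of the $e_J$ over all windows, and let $K$ be the number of marked windows. Then*

$$\eta\le C\sqrt N,\qquad \mathbb E|K-N|\le C\sqrt N.$$

**PROOF.** The lower bound on $\rho$ gives

$$2+\theta_r\le C(r+1)^{2/(3d+2)},\qquad \alpha_r^{1/d}\le(r+1)^{-3/(3d+2)}.$$

For a window $J=[r,r')$ we have $R\le\alpha_r^{-1/d}\le2R$. Consequently

$$1/R\le C\,(2+\theta_r)^{-3/2}. \tag{7}$$

In particular $e_J\le C$. We use this bound for the last window.

Every other window has exactly $R^{d-1}$ rounds. This number is at most $r+1$, so $\alpha_\tau\ge\alpha_r/2$ throughout $J$, and

$$\theta_{r'}-\theta_r\ge\tfrac12R^{d-1}(2R)^{-d}=2^{-d-1}/R.$$

Together with (7) and $\theta_{r'}\le2+\theta_r$, this yields

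$$e_J\le C\,\frac{\theta_{r'}-\theta_r}{\sqrt{2+\theta_r}}\le 2C\big(\sqrt{\theta_{r'}}-\sqrt{\theta_r}\big).$$

Summing, and using $1\le\theta_t\le2N$, we get the bound on $\eta$.

Next, $1-h_J=\prod_{\tau\in J}(1-\alpha_\tau)$. With $u=\theta_{r'}-\theta_r\le1/R$ it follows that

$$u-e_J\le u-\tfrac12u^2\le h_J\le u.$$

Thus $\theta_t-\eta\le\mathbb EK\le\theta_t$. As $K$ is a sum of independent indicators, its variance is at most $\theta_t$. Hence $\mathbb E|K-N|\le\sqrt{\theta_t}+\eta+1$.

**PROOF OF THEOREM 1.** Mark the windows once for both players. For each marked window $J$ and each state $s$, draw a pair from $\mu_J^s$, all draws being independent. Let each player use his members of these pairs as in Definition 2. This is a joint distribution $\pi$ with marginals $X_t$ and $Y_t$.

Number the windows in order of time as $J_k=[r_{k-1},r_k)$, and write $h_k$, $\mu_k^s$, $y_k^s$, $e_k$ for the quantities attached to $J_k$. Put $\eta_k=e_1+\dots+e_k$. Let $\pi_k$ be constructed like $\pi$ from the first $k$ windows only, and let $K_k$ be the number of these that are marked.

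Let $G_k(s)$ be the first player's expected total over the first $K_k$ stages, when play starts at $s$ and follows $\pi_k$. If $J_k$ is not marked, play follows $\pi_{k-1}$. If it is marked, the first stage uses $\mu_k^s$, and the later stages follow $\pi_{k-1}$, whose draws are independent of the first stage. Therefore $G_0=0$ and

$$G_k(s)=(1-h_k)\,G_{k-1}(s)+h_k\sum_{i,j}(\mu_k^s)_{ij}\,A^s[G_{k-1}]_{ij}.$$

Corresponding entries of $A^s[f]$ and $A^s[f']$ differ by at most $\|f-f'\|$. So (3) gives, by induction,

$$\|G_k-p_{r_k}\|\le\eta_k. \tag{8}$$

Now let the first player deviate, while the second follows his part of $\pi_k$. Let $D_k(s,i)$ be the supremum of the first player's expected total over the first $K_k$ stages, taken over all his strategies that begin with row $i$ in state $s$. Put $D_k(s)=\max_iD_k(s,i)$. The same division into two cases gives $D_0=0$ and

$$D_k(s,i)\le(1-h_k)\,D_{k-1}(s,i)+h_k\big(A^s[D_{k-1}]\,y_k^s\big)_i.$$

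We claim that

$$D_k(s,i)\le Q_i^s(r_k)+\eta_k. \tag{9}$$

If this holds for $k-1$, then $D_{k-1}\le p_{r_{k-1}}+\eta_{k-1}$. The entries of $A^s[f]$ are nondecreasing in $f$, and a constant added to $f$ is added to each of them. So (9) for $k$ follows from (2).

Take the last value of $k$ in (8) and (9). Over the first $K$ stages, following $\pi$ gives an expected total within $\eta$ of $p_t(s)$, and no deviation gives more than $p_t(s)+\eta$. On any play, the totals over $K$ stages and over $N$ stages differ by at most $|K-N|$. (A strategy for $N$ stages may be continued arbitrarily.) By Lemma 4, in the $N$-stage game following $\pi$ gives an expected average within $C/\sqrt N$ of $p_t(s)/N$, and no deviation gives more than $p_t(s)/N+C/\sqrt N$.

Finally, $\|p_t/N-p_t/\theta_t\|\le1/N$ by Lemma 1. The same reasoning applies to the second player with the same $\pi$.

**PROOF OF THEOREM 2.** Let $\gamma(s)$ be the expected average payoff under $\pi$, which is now both the first player's receipt and the second player's payment. By Theorem 1, $Y_t$ holds the first player to $\gamma(s)+C/\sqrt N$, and $X_t$ secures him $\gamma(s)-C/\sqrt N$. Hence $\|\gamma-v_N\|\le C/\sqrt N$, and both replays are $2C/\sqrt N$-optimal. Since $p_t/\theta_t$ and $q_t/\theta_t$ are within $C/\sqrt N$ of $\gamma$, the two estimates follow. The limits follow from (1), because $\theta_t\to\infty$, and because $W_t=t$ and $\theta_t\sim\log t$ when $\rho=1$.

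We turn to Theorem 3, and assume that the game is zero-sum and $S$ is finite. For each integer $N\ge1$ take the first $t$ with $\theta_t\ge N$, so that $\lfloor\theta_t\rfloor=N$. Write $X^{(N)}=X_t$ and $f_N=p_t/\theta_t$. Then $\|f_N\|\le1$, and $f_N\to v$. The following counter, and the submartingale used to analyze it, are adapted from Mertens and Neyman [3], with the replays in place of optimal strategies of discounted games.

**DEFINITION 4.** Let $z_*$ be a large number, and for $z\ge z_*$ put

$$L(z)=\lceil z/\log z\rceil,\qquad N(z)=\lceil z\log^2z\rceil.$$

The first player keeps a counter $z$, initially $z_*$, and plays in *periods*. In a period that begins with counter $z$, he makes a fresh draw from $X^{(N)}$, where $N=N(z)$, and follows it for its first $L=L(z)$ stages. Let $g$ be his total payoff in the period and $s'$ the state in which the next period begins. The new counter is

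$$z'=\max(z_*,\,z+\Delta),\qquad \Delta=g-Lf_N(s')+2\varepsilon L.$$

Since $\varepsilon\le\frac12$, we always have $|\Delta|\le3L$.

**LEMMA 5.** *Put $\varphi(z)=-1/\log z$. If $z_*$ is large enough, then against every opposing strategy, and given any history after which a period begins in state $s$ with counter $z$,*

$$\mathbb E\big[v(s')+\varphi(z')\big]\ge v(s)+\varphi(z)+\varepsilon L/N.$$

**PROOF.** The symbol $o$ refers to $z\to\infty$, uniformly in the history and the opposing strategy.

In the $N$-stage game starting at $s$, let the opponent behave for $L$ stages as he does in this period, and then play optimally for the remaining $N-L$ stages. Theorem 2, applied to $X^{(N)}$ and this strategy, gives

$$\mathbb E\big[g+(N-L)\,v_{N-L}(s')\big]\ge Nv_N(s)-C\sqrt N.$$

Now $L/N\sim(\log z)^{-3}$. By (1), replacing $v_N$ and $v_{N-L}$ by $v$ causes an error $O(N^{1-\delta})$, and both this error and $C\sqrt N$ are $o(L)$. Dividing by $N$, we find

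$$\mathbb E\big[v(s')-v(s)\big]+\frac{\mathbb E[g-Lv(s')]}N\ge-o(L/N).$$

Since $\|f_N-v\|=o(1)$, it follows that

$$\mathbb E\big[v(s')-v(s)\big]+\frac{\mathbb E\Delta}N\ge(2\varepsilon-o(1))\frac LN. \tag{10}$$

For $|\xi-z|\le3L$ we have $\varphi'(\xi)=1/(\xi\log^2\xi)=(1+o(1))/N$. As $\varphi$ is increasing,

$$\varphi(z')-\varphi(z)\ge\varphi(z+\Delta)-\varphi(z)\ge\frac\Delta N-o(L/N).$$

Combining this with (10) proves the lemma.

**PROOF OF THEOREM 3.** Take $z_*$ so large that Lemma 5 holds, that $1/\log z_*\le\varepsilon$, and that $\|f_{N(z)}-v\|\le\varepsilon$ and $3L(z)\le z/2$ for all $z\ge z_*$. Attach the subscript $k$ to the quantities of the $k$-th period, and put $Z_k=v(s_k)+\varphi(z_k)$. By Lemma 5, $Z_k$ is a submartingale. Its values lie in $[-2,1]$, so

$$\mathbb E\sum_kL_k/N_k\le3/\varepsilon.$$

Call a period *low* if $z_k\le2z_*$, and let $H$ be the total length of the low periods. Then $\mathbb EH\le3N(2z_*)/\varepsilon$, whatever the opponent does.

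In a period that is not low, $z_{k+1}-z_k=\Delta_k$. In a low period, $z_{k+1}-z_k\le\Delta_k+3L_k$. The counter never falls below its initial value, so every partial sum of the $\Delta_k$ is at least $-3H$. Since $f_{N_k}(s_{k+1})\ge v(s_{k+1})-\varepsilon\ge Z_{k+1}-\varepsilon$, we obtain for every $c$

$$\sum_{k\le c}g_k\ge\sum_{k\le c}L_k\,(Z_{k+1}-3\varepsilon)-3H. \tag{11}$$

Let $k(u)$ be the period containing stage $u$. The counter of period $k(T)$ is at most $z_*+3T$, so the length of that period is at most $L(z_*+3T)=o(T)$. By (11), the average payoff over the first $T$ stages is therefore at least

$$\frac1T\sum_{u\le T}Z_{k(u)+1}-3\varepsilon-\frac{3H}T-o(1), \tag{12}$$

where the last term tends to zero as $T\to\infty$, uniformly over all plays.

The length of a period is known when it begins, so $k(u)+1$ is a bounded stopping time. Hence $\mathbb EZ_{k(u)+1}\ge Z_1\ge v(s)-\varepsilon$. Taking expectations in (12) proves the first assertion.

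The bounded submartingale converges almost surely to a limit $Z_\infty$ with $\mathbb EZ_\infty\ge v(s)-\varepsilon$, and $H$ is almost surely finite. By (12), the lower limit of the averages is almost surely at least $Z_\infty-3\varepsilon$. This proves the second assertion. The second player uses $Y_t$ and $q_t$ in the same way.

We close with three limits on what can be improved.

First, the order $N^{-1/2}$ of the value estimates in Theorem 2 is best possible among bounds independent of $S$.¹ Let the state move from 1 through $2,\dots,N$ to an absorbing state, regardless of the choices, with payoff 1 before absorption and $-1$ afterwards. Then $v_N(1)=1$. The recursion in Lemma 1 shows that $p_t(1)$ is the expected total over $K'$ stages, where $K'$ is a sum of independent indicators with means $\alpha_0,\dots,\alpha_{t-1}$. Thus $p_t(1)=N-\mathbb E|K'-N|$, and the last term is of order $\sqrt N$ by the central limit theorem.

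Second, the equilibrium in Theorem 1 and the Corollary cannot be taken to be a Nash equilibrium, as Shapley's example [21] shows. Nor can the rows and columns be left in the pairs in which they were chosen. Suppose that each of two players has two choices and receives 1 if they agree and 0 otherwise. With suitable tie-breaking, fictitious play alternates between $(1,2)$ and $(2,1)$, a phenomenon noted by Fudenberg and Kreps [22]. Each player then receives 0, although a constant choice would bring him $\frac12$.

Third, the Corollary fails for three players, if each accumulates his payoffs against the joint choices of the others. Add to the last example a third player who does not affect the first two. He may abstain and receive 0, or bet, winning $\frac12$ if they disagree and losing 1 if they agree. In the run just described he bets in every round after the first. But in a coarse correlated equilibrium in which the first two players have uniform marginals, they agree with probability at least $\frac12$. Betting then has expectation at most $-\frac14$, so no coarse correlated equilibrium has the limiting frequencies as its marginals.

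¹ Square-root estimates of this type are familiar from the comparison of Euler schemes for nonexpansive operators; see [20].
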